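# Gains from Rotating Between Forecasting Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Timmermann (2022) bound from below the expected gain from using a monitoring instrument to rotate between two non-nested forecasting models. We give a short proof of their theorem. One martingale inequality supplies an event on which both the forecasting regressions and the monitoring regression can be handled by algebra. The argument identifies the exact order of the gain and reduces the probability of the exceptional event. We also show by example that one of the assumptions must apply to both predictors if the bound is to describe an actual improvement in forecasts.

Keywords: Forecast selection; monitoring instruments; finite sample bounds; mixing

JEL classifications: C53, C22

## 1 Introduction

A forecaster with two models need not commit to either. She can regress past differences in their losses on an observed instrument and use, in each period, the model that the regression favors. Giacomini and White (2006) study this rule, building on the forecast comparisons of Diebold and Mariano (1995). Whether it pays is unclear, since the models and the rule must all be estimated.

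Zhu and Timmermann (2022) (ZT, henceforth) address this question. Their main result, Proposition 3, bounds from below the expected gain of the rule over each of two non-nested models. Related bounds appear in Timmermann and Zhu (2017, 2022). The obstacle is that loss differentials inherit long memory from the rolling estimates. The proof in ZT, which is the closest earlier work, passes through nine lemmas (their Lemmas 2–10). These develop a blocking inequality, moment bounds for ratios and coupled copies of the estimators.

This paper gives a more direct argument. We replace each estimator by a linear version that ignores the most recent observations. The sums in both regression stages then become martingales along arithmetic progressions, and a single lemma controls them all. No coupled copies or moments of ratios are needed. That lemma suffices whenever the claimed gain is of larger order than $T^{-1/2}$, which is the range reached by the estimates in ZT. The assumptions also allow the estimation error of the weaker model to drive the rule. We settle this additional case with a normal approximation.

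Two ideas come from ZT: dropping recent observations from the estimators, and using Hölder's inequality to compare the fitted rule with one based on the sign of the instrument. Splitting a delayed mixing sum into martingales is a known device; see Agarwal and Duchi (2013). The normal approximation follows the local dependence argument of Stein (1972), as presented in Ross (2011, Theorem 3.5). We use no result of ZT.

Section 2 describes the setting, Section 3 states and discusses the results, and Section 4 concludes. The appendices contain complete proofs.

## 2 Forecast Environment

### 2.1 Forecasts and the Rotation Rule

Outcomes are generated by
$$y_{t+1}=\beta_1x_{1,t}+\beta_2x_{2,t}+\varepsilon_{t+1}.$$
Model $j\in\{1,2\}$ uses only $x_{j,t}$ and produces the forecast
$$\hat y_{j,t+1|t}=\hat\beta_{j,t}x_{j,t},\qquad \hat\beta_{j,t}=\frac{\sum_{s=t-n}^{t-1}x_{j,s}y_{s+1}}{\sum_{s=t-n}^{t-1}x_{j,s}^2}.$$
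The loss differential is $\Delta L_{t+1}=(y_{t+1}-\hat y_{1,t+1|t})^2-(y_{t+1}-\hat y_{2,t+1|t})^2$.

Let $z_t$ be the scalar monitoring instrument. For $n+m\le t\le T-1$, regress $\Delta L_{s+1}$ on $(1,z_s)$ over $s=t-m,\dots,t-1$, and let $\widehat{\Delta L}_{t+1|t}$ be the fitted value at $z_t$. Singular regressions may be resolved in any way. The rule selects model 2 when the fitted value is positive. Ties aside, its gains over models 1 and 2 are
$$g_{1,t+1}=\Delta L_{t+1}\mathbf 1\{\widehat{\Delta L}_{t+1|t}>0\},\qquad g_{2,t+1}=-\Delta L_{t+1}\mathbf 1\{\widehat{\Delta L}_{t+1|t}<0\}.$$

### 2.2 Assumptions

Write $W_t=(x_{1,t},x_{2,t},z_t,\varepsilon_{t+1})$ and
$$\xi_{j,t}=x_{j,t}(y_{t+1}-\beta_jx_{j,t}),\qquad \rho_{j,t}=\mathbb E\,x_{j,t}\varepsilon_{t+1}z_t,\qquad \tau_{j,t}=\mathbb E\,x_{j,t}\varepsilon_{t+1}\mathbf 1\{z_t>0\}.$$
The process may be nonstationary and may depend on $T$. The conditions below are Assumptions 1 and 2 of ZT, regrouped. They apply to $j\in\{1,2\}$, with constants free of $t$ and $T$.

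**Assumption 1.**

(i) *For some $r>8$, the entries of $W_t$ have uniformly bounded $r$-th absolute moments. Also, $\mathbb Ex_{j,t}=\mathbb Ez_t=\mathbb Ex_{1,t}x_{2,t}=\mathbb Ex_{j,t}\varepsilon_{t+1}=0$.*

(ii) *The beta-mixing coefficients of $\{W_t\}$ satisfy $\mathcal B_{mix}(k)\le b_1\exp(-k^{b_2})$, where $b_1,b_2>0$.*

(iii) *For all $k$ and $t$, both $\mathbb Ex_{j,t}^2$ and $k^{-1}\mathbb E(\sum_{s=t-k}^{t-1}\xi_{j,s})^2$ lie in $[Q_1,Q_2]$, where $Q_1>0$.*

(iv) *The instrument $z_t$ has a uniformly bounded density on a fixed neighborhood of zero.*

(v) *The ratios $T/n$ and $T/m$ are bounded.*

**Assumption 2.**

(i) *$\beta_j=c_{\beta,j}n^{-\alpha_{x,j}}$ and $\operatorname{corr}(x_{j,t}\varepsilon_{t+1},z_t)=c_{\rho,j}m^{-\alpha_{z,j}}$, with $c_{\beta,j},c_{\rho,j}>0$ and exponents in $[0,\infty]$.*

(ii) *$2r\alpha_{z,2}/(r-2)<\alpha_{x,2}<\min\{\alpha_{x,1},1/2\}$ and $\alpha_{x,2}+\alpha_{z,2}<\alpha_{x,1}+\alpha_{z,1}$.*

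(iii) *$\kappa_1\rho_{j,t}\le\tau_{j,t}\le\kappa_2\rho_{j,t}$, where $\kappa_1,\kappa_2>0$.*

ZT introduce their Assumption 2 as holding for both values of $j$, but display part (iii) with the subscript 2 only. We call the version that imposes (iii) only for $j=2$ the *narrow reading*, and we prove their theorem under both readings.

## 3 Expected Gains from Dynamic Rotation

### 3.1 Bounds on the Gain

The result to be proved is the following.

**Proposition 1** (ZT, Proposition 3)**.** *Let Assumptions 1 and 2 hold, under either reading. There are constants $G_1,G_2,G_3>0$ and arrays $\{S_{j,t+1}\}_{t=n+m}^{T-1}$, $j\in\{1,2\}$, such that for $T\ge G_1$,*
$$\mathbb P\left(\bigcap_{t=n+m}^{T-1}\{S_{j,t+1}=g_{j,t+1}\}\right)\ge1-G_2T^{\max\{1-r/8,\;1+(\alpha_{x,2}-1/2)(2+r/4)\}}$$
*and, for $n+m\le t\le T-1$,*
$$\mathbb ES_{j,t+1}\ge G_3T^{-(\alpha_{x,2}+\alpha_{z,2})}.$$

The arrays are needed because the gains themselves may not be integrable. However, the statement leaves the arrays unrestricted on the exceptional event, where a large value could produce any desired mean. We therefore prove a stronger result that removes this freedom.

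**Proposition 2.** *Let Assumptions 1 and 2 hold for both values of $j$, and put*
$$\gamma=\min\{\alpha_{x,2}+\alpha_{z,2},\;1/2+\alpha_{z,1}\}.$$
*There are constants $c,C>0$ such that, for $T\ge C$, there is an event $A$ with $\mathbb P(A^c)\le CT^{1-r/6}$ and the following property. For $j\in\{1,2\}$ and $n+m\le t\le T-1$, the variables $S_{j,t+1}=g_{j,t+1}\mathbf 1_A$ satisfy*
$$\|S_{j,t+1}\|_{L^{r/2}}\le CT^{-\alpha_{x,2}}\qquad\text{and}\qquad cT^{-\gamma}\le\mathbb ES_{j,t+1}\le CT^{-\gamma}.$$

Here the exceptional probability vanishes for all admissible parameters. The moment bound ensures that the conclusion does not depend on the choice of $A$. By Hölder's inequality, any other array obeying the same probability and moment bounds has the same mean up to $o(T^{-\gamma})$.

*Remark 1.* The proof of Lemma 9 in ZT absorbs an error of order $T^{-1/2}\sqrt{\log T}$ into a term of order $T^{-(\alpha_{x,2}+\alpha_{z,2})}$. This requires $\alpha_{x,2}+\alpha_{z,2}<1/2$, whereas the assumptions allow sums close to $3/4$. Our Lemma 1 and Steps 1–4 of Appendix B cover every case with $\alpha_{x,2}+\alpha_{z,2}<1/2+\alpha_{z,1}$. Lemma 2 and Step 5 are needed only for the remaining cases.

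### 3.2 The Role of the Weaker Predictor

Proposition 2 is false under the narrow reading. Let $W_t$ be i.i.d., with $x_{1,t},x_{2,t},z_t$ independent, $x_{j,t}$ uniform on $\{-1,1\}$ and $z_t$ uniform on $[-1,1]$. Set
$$\varepsilon_{t+1}=x_{1,t}\left(\operatorname{sgn}z_t-\tfrac32z_t\right)+k\,x_{2,t}z_t,\qquad \beta_1=n^{-0.35},\qquad\beta_2=n^{-0.3}.$$
Then $\rho_{1,t}=0$, $\tau_{1,t}=1/8$, $\rho_{2,t}=k/3$ and $\tau_{2,t}=k/4$. Choose $k>0$ so that
$$\operatorname{corr}(x_{2,t}\varepsilon_{t+1},z_t)=\frac{k}{\sqrt{3/4+k^2}}=\frac{m^{-0.1}}2.$$
With $n=m=\lfloor T/3\rfloor$, $r=10$ and $\alpha_{z,1}=\infty$, every condition holds except Assumption 2(iii) for $j=1$. Yet Appendix B.3 shows that
$$\mathbb E\,g_{j,t+1}\mathbf 1_A=-\left(\tfrac14+o(1)\right)\beta_1<0.\tag{3.1}$$
The instrument is related to $x_{1,t}\varepsilon_{t+1}$ in a way that a linear regression cannot detect, and rotation loses to both models. Under the narrow reading, therefore, Proposition 1 holds in general only because of the freedom it leaves on the exceptional event.

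## 4 Conclusion

The gain from rotation can be computed from one concentration inequality and the formula for a simple regression, together with a normal approximation when estimation error drives the rule. Provided the instrument satisfies the same sign condition for both predictors, the gain over either model is of exact order $T^{-\gamma}$.

## References

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *Journal of Business & Economic Statistics*, 13(3):253–263.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118.

Giacomini, R. and White, H. (2006). Tests of conditional predictive ability. *Econometrica*, 74(6):1545–1578.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys*, 8:210–293. Numbering follows arXiv:1109.1880.

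Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2:583–602.

Timmermann, A. and Zhu, Y. (2017). Monitoring forecasting performance. Working paper.

Timmermann, A. and Zhu, Y. (2022). Gains from switching between forecasts. In *Essays in Honor of M. Hashem Pesaran: Prediction and Macro Modeling*. Emerald.

Zhu, Y. and Timmermann, A. (2022). Conditional rotation between forecasting models. *Journal of Econometrics*, 231(2):329–347. Numbering follows the version of March 14, 2021 (CEPR Discussion Paper 15917).

## Appendix A Technical tools

Assumption 1 is in force and $T$ is large. The constants $c,C>0$ may change from line to line, and all estimates are uniform in the time indices. We write $u\lesssim v$ for $|u|\le C(\log T)^Cv$, and $u\asymp v$ for $cv\le u\le Cv$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. Set
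$$M_s=1+|x_{1,s}|+|x_{2,s}|+|z_s|+|\varepsilon_{s+1}|,\qquad\mathcal F_s=\sigma(W_i:i\le s),\qquad\ell=\lceil(\log T)^{2/b_2}\rceil.$$
Thus $\mathbb EM_s^r\le C$, $\ell\lesssim1$, and $\mathcal B_{mix}(\ell)$ is negligible.

**Decoupling.** By the definition of beta-mixing, the joint law of $(W_i)_{i\le s-\ell}$ and $(W_i)_{i\ge s}$ is within $\mathcal B_{mix}(\ell)$ of the product law in total variation. Applying this three times gives the bound $3\mathcal B_{mix}(\ell)$ for the pair $W_s$ and $(W_i)_{|i-s|\ge\ell}$. For laws $P,Q$ and $q>1$, Hölder's inequality gives
$$\left|\int\varphi\,d(P-Q)\right|\le\left(\int|\varphi|^q\,d(P+Q)\right)^{1/q}\big(2d_{TV}(P,Q)\big)^{1-1/q}.$$
Take $q=r/8$. In computing $\mathbb E\varphi$, either pair may then be treated as independent with negligible error, provided $|\varphi|$ is at most a fixed power of $T$ times an average of products of at most eight $M_i$'s. Every use of decoupling below meets this condition.

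We also use two standard results.

**Freedman's inequality** (Freedman, 1975, Theorem 1.6)**.** Let $e_1,e_2,\dots$ be martingale differences with $|e_i|\le K$, and let $V_k$ be the sum of the first $k$ conditional variances. For $x,v>0$,
$$\mathbb P\big(\exists k:\ |e_1+\dots+e_k|\ge x,\ V_k\le v\big)\le2\exp\left(-\frac{x^2}{2(v+Kx)}\right).$$

**Stein's bound** (Ross, 2011, Theorem 3.1 and Proposition 1.2)**.** Let $\mathcal N$ be standard normal. The Wasserstein and Kolmogorov distances satisfy
$$d_W(X,\mathcal N)\le\sup_f|\mathbb E[Xf(X)-f'(X)]|,\qquad d_K(X,\mathcal N)\le d_W(X,\mathcal N)^{1/2},$$
where the supremum is over $f$ with $\|f\|_\infty,\|f'\|_\infty,\|f''\|_\infty\le2$.

**Lemma 1.** *For $0\le s<T$, let $w_s$ be a function of $W_s$ with $|w_s|\le CM_s^3$, and let $h_s$ be $\mathcal F_{s-\ell}$-measurable with $|h_s|\le C$. With probability $1-O(T^{1-r/6})$, we have $\max_{0\le s<T}M_s\le T^{1/6}$ and*
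$$\sum_{s\in I}h_s(w_s-\mathbb Ew_s)\lesssim\sqrt T\quad\text{for every interval }I\subset\{0,\dots,T-1\}.$$

*Proof.* The bound on $\max M_s$ follows from Markov's inequality and a union bound. When it holds, $w_s$ equals $w_s'=w_s\mathbf 1\{M_s\le T^{1/6}\}$. Moreover,
$$|w_s'|\le C\sqrt T,\qquad|\mathbb Ew_s-\mathbb Ew_s'|\le CT^{-1/2}\,\mathbb EM_s^6.$$

For $\varphi=w_s'$ or $\varphi=(w_s')^2$, put $\eta=\mathbb E(\varphi\mid\mathcal F_{s-\ell})-\mathbb E\varphi$. By decoupling, $\mathbb E|\eta|=\mathbb E[(\varphi-\mathbb E\varphi)\operatorname{sgn}\eta]$ is negligible. Hence, outside an event of negligible probability, for all $s$,
$$\mathbb E(w_s'\mid\mathcal F_{s-\ell})=\mathbb Ew_s+O(T^{-1/2}),\qquad\mathbb E((w_s')^2\mid\mathcal F_{s-\ell})\le C.$$

It remains to bound the partial sums of $e_s=h_s\{w_s'-\mathbb E(w_s'\mid\mathcal F_{s-\ell})\}$. Along each residue class modulo $\ell$, these are martingale differences. Apply Freedman's inequality with $K=C\sqrt T$, $v=CT$ and $x=\sqrt T\log^2T$. Except with negligible probability, all partial sums in all classes are at most $x$ in absolute value. The sum of $e_s$ over any interval is then at most $2\ell x\lesssim\sqrt T$ in absolute value. ∎

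The next lemma is used only in Step 5.

**Lemma 2.** *Let $X=\sum_{s=0}^{T-1}u_s$ and $Z=\sum_{s=0}^{T-1}v_s$, where $u_s,v_s$ are mean zero functions of $W_s$ with $|u_s|,|v_s|\le CT^{-1/2}M_s^2$. If $f,f',f''$ are bounded by $K$, then*
$$\mathbb E[Zf(X)]-\mathbb E[XZ]\,\mathbb Ef'(X)\lesssim KT^{-1/2}.$$
*If $\mathbb EX^2=1$, then $d_W(X,\mathcal N)\lesssim T^{-1/2}$ and $d_K(X,\mathcal N)\lesssim T^{-1/4}$.*

*Proof.* We may take $K=1$. Let $X_s=\sum_{|i-s|<\ell}u_i$ and $J=\sum_sv_sX_s$. By decoupling, $\mathbb E[v_sf(X-X_s)]$ and $\mathbb EJ-\mathbb E[XZ]$ are negligible. Since $|f(X)-f(X-X_s)-X_sf'(X)|\le X_s^2$ and $\sum_s\mathbb E|v_s|X_s^2\lesssim T^{-1/2}$,
$$\mathbb E[Zf(X)]-\mathbb E[Jf'(X)]\lesssim T^{-1/2}.$$
Each term of $J$ has second moment $\lesssim T^{-2}$, and terms at least $3\ell$ apart have negligible covariance. So $\operatorname{Var}J\lesssim T^{-1}$, which proves the first claim. For the second, take $Z=X$ and use Stein's bound. ∎

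## Appendix B Proofs of the results in Section 3

### B.1 Proof of Proposition 2

Write
$$a=\alpha_{x,2}\in(0,1/2),\qquad\lambda=T^{-a-\alpha_{z,2}},\qquad\sigma=T^{-1/2-\alpha_{z,1}},$$
so that $T^{-\gamma}=\max\{\lambda,\sigma\}$. Call an event *rare* if its probability is $O(T^{-a/2})$. Assumption 2(ii) gives $\alpha_{z,2}<(1-2/r)a/2$. Hence, using Hölder's inequality for the second claim,
$$T^{-2a}/\lambda\le T^{-a/2-a/r},\qquad T^{-a}\,\mathbb E[M_t^2\mathbf 1_B]=o(\lambda)\ \text{ for rare }B.\tag{B.1}$$

The variance of $z_t$ is bounded away from zero by Assumption 1(iv). So is that of $x_{j,t}\varepsilon_{t+1}=\xi_{j,t}-\beta_{3-j}x_{1,t}x_{2,t}$, because $\mathbb E\xi_{j,t}=0$, $\mathbb E\xi_{j,t}^2\ge Q_1$ and $\beta_1,\beta_2\to0$. Parts (i) and (iii) of Assumption 2 therefore give, respectively,
$$\rho_{j,t}\asymp T^{-\alpha_{z,j}},\qquad\tau_{j,t}\asymp T^{-\alpha_{z,j}}.\tag{B.2}$$

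**Step 1: linearize the loss differential.**

For $n\le s<T$, let $d_{j,s}=\sum_{i=s-n}^{s-1}\mathbb Ex_{j,i}^2\asymp T$ and define
$$\delta_{j,s}=\frac1{d_{j,s}}\sum_{i=s-n}^{s-\ell}\xi_{j,i},\qquad\beta^*_{j,s}=\beta_j+\delta_{j,s}\mathbf 1\{|\delta_{j,s}|\le T^{-a}\},$$
$$H_s=2\varepsilon_{s+1}(\beta^*_{2,s}x_{2,s}-\beta^*_{1,s}x_{1,s}).$$
Then $\beta^*_{j,s}$ is $\mathcal F_{s-\ell}$-measurable, $|\beta^*_{j,s}|\le CT^{-a}$ and $|H_s|\le CT^{-a}M_s^2$.

Let $A$ be the event on which the conclusion of Lemma 1 holds for all of the following choices, with $j\in\{1,2\}$:

- $h_s=1$, and $w_s$ equal to $\xi_{j,s}$, $x_{j,s}^2$, $z_s$ or $T^{-1/3}\min\{M_s,T^{1/6}\}^5$;
- $h_s=T^a\beta^*_{j,s}$ (zero for $s<n$), and $w_s$ equal to $x_{j,s}\varepsilon_{s+1}$ or $x_{j,s}\varepsilon_{s+1}z_s$.

Then $\mathbb P(A^c)\le CT^{1-r/6}\le CT^{-1/3}$, so $A^c$ is rare.

Work on $A$. The first group of choices gives $\sum_{s=0}^{T-1}M_s^5\le CT$ and $\delta_{j,s}\lesssim T^{-1/2}$, so that $\beta^*_{j,s}=\beta_j+\delta_{j,s}$. It also shows that $N=\sum_{i=s-n}^{s-1}\xi_{j,i}$ and $D=\sum_{i=s-n}^{s-1}x_{j,i}^2$ satisfy $N\lesssim\sqrt T$ and $D-d_{j,s}\lesssim\sqrt T$. Thus $\hat\beta_{j,s}=\beta_j+N/D=O(T^{-a})$ and
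$$\hat\beta_{j,s}-\beta^*_{j,s}=\frac{N(d_{j,s}-D)}{D\,d_{j,s}}+\frac1{d_{j,s}}\sum_{i=s-\ell+1}^{s-1}\xi_{j,i}\ \lesssim\ \frac1T\sum_{i=s-\ell}^{s-1}M_i^2.$$
Expanding the squares gives
$$\Delta L_{s+1}=2\varepsilon_{s+1}(\hat\beta_{2,s}x_{2,s}-\hat\beta_{1,s}x_{1,s})+O(T^{-2a}M_s^2).$$
Since $M_s^3M_i^2\le M_s^5+M_i^5$ and $2a<1$, we obtain on $A$
$$|\Delta L_{s+1}|\le CT^{-a}M_s^2,\qquad M_s|\Delta L_{s+1}-H_s|\le CT^{-2a}\left(M_s^5+\frac1\ell\sum_{i=s-\ell}^{s-1}M_i^5\right).\tag{B.3}$$
The first inequality proves the $L^{r/2}$ bound in the proposition.

**Step 2: determine the sign of the fitted value.**

Fix $t$, and let bars denote averages over $s=t-m,\dots,t-1$. Define
$$\Gamma=\frac1m\sum_{s=t-m}^{t-1}(\beta^*_{2,s}\rho_{2,s}-\beta^*_{1,s}\rho_{1,s}),\qquad Y=\beta^*_{2,t}\tau_{2,t}-\beta^*_{1,t}\tau_{1,t}.$$
Both are $\mathcal F_{t-\ell}$-measurable and at most $CT^{-a}$ in absolute value.

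On $A$, the second group of choices gives $\overline H\lesssim T^{-a-1/2}$ and $\overline{zH}-2\Gamma\lesssim T^{-a-1/2}$. Average (B.3) and use $a<1/2$ to get
$$\overline{\Delta L}=O(T^{-2a}),\qquad\overline{z\Delta L}=2\Gamma+O(T^{-2a}).$$
We also have $\bar z\lesssim T^{-1/2}$ and $\overline{z^2}\le C$ on $A$. The formula for a simple regression now yields
$$\begin{aligned}\big(\overline{z^2}-\bar z^2\big)\widehat{\Delta L}_{t+1|t}&=\big(\overline{z^2}\;\overline{\Delta L}-\bar z\,\overline{z\Delta L}\big)+\big(\overline{z\Delta L}-\bar z\,\overline{\Delta L}\big)z_t\\&=2\Gamma z_t+R,\end{aligned}$$
where $|R|\le C_1T^{-2a}\max\{1,|z_t|\}$ for a constant $C_1$. Put
$$\zeta=\min\{1,|z_t|\},\qquad B=\{2|\Gamma|\zeta\le C_1T^{-2a}\}.$$
On $A\setminus B$ we have $|R|<2|\Gamma z_t|$. There the regression is nonsingular, and $\widehat{\Delta L}_{t+1|t}$ has the sign of $\Gamma z_t$.

**Step 3: compute the expected gain.**

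Suppose that $B$ is rare, which we verify in Steps 4 and 5. On $A\setminus B$, the difference $S_{1,t+1}-H_t\mathbf 1\{\Gamma z_t>0\}$ is at most $|\Delta L_{t+1}-H_t|$ in absolute value. On the rare event $A^c\cup B$ it is at most $CT^{-a}M_t^2$. The same holds for $S_{2,t+1}+H_t\mathbf 1\{\Gamma z_t<0\}$. By (B.1) and (B.3),
$$\mathbb ES_{1,t+1}=\mathbb E[H_t\mathbf 1\{\Gamma z_t>0\}]+o(\lambda),\qquad\mathbb ES_{2,t+1}=-\mathbb E[H_t\mathbf 1\{\Gamma z_t<0\}]+o(\lambda).$$
Since $\mathbb Ex_{j,t}\varepsilon_{t+1}=0$ and $\mathbb P(z_t=0)=0$, we have $\mathbb E\,x_{j,t}\varepsilon_{t+1}\mathbf 1\{z_t<0\}=-\tau_{j,t}$. Decoupling $W_t$ from $\mathcal F_{t-\ell}$ gives one formula for both gains:
$$\mathbb ES_{j,t+1}=2\,\mathbb E[Y\operatorname{sgn}\Gamma]+o(\lambda),\qquad j\in\{1,2\}.\tag{B.4}$$

**Step 4: conclude when $a+\alpha_{z,2}<1/2+\alpha_{z,1}$.**

We have $\beta_2T^{-\alpha_{z,2}}\asymp\lambda$ and $\beta_1T^{-\alpha_{z,1}}=o(\lambda)$. On $A$, the bound $\delta_{j,s}\lesssim T^{-1/2}$ gives $\delta_{j,s}T^{-\alpha_{z,j}}=o(\lambda)$ for both $j$. By (B.2), $\Gamma\asymp\lambda$ and $Y\asymp\lambda$ on $A$. In particular, both are positive there.

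It follows that $A\cap B\subset\{|z_t|\le CT^{-2a}/\lambda\}$, so $B$ is rare by (B.1) and Assumption 1(iv). The event $A^c$ contributes $o(\lambda)$ to (B.4), by (B.1). Hence $\mathbb ES_{j,t+1}\asymp\lambda=T^{-\gamma}$.

**Step 5: conclude when $a+\alpha_{z,2}\ge1/2+\alpha_{z,1}$.**

Now $\sigma\ge\lambda$ and $T^{-1/2-\alpha_{z,2}}=o(\sigma)$. The sign of $\Gamma$ is random, but we show that $\Gamma$ and $Y$ move together because their estimation windows overlap. On $A$ we have $\Gamma=\mu+\Xi$, where $\mu\asymp\lambda$ is nonrandom and
$$\Xi=\frac1m\sum_{s=t-m}^{t-1}(\delta_{2,s}\rho_{2,s}-\delta_{1,s}\rho_{1,s}).$$
Let $Z=-\sqrt T\delta_{1,t}$. Assumption 1(iii) gives $\|\delta_{j,s}\|_{L^2}\le CT^{-1/2}$. Thus $\|Z\|_{L^2}\le C$ and $\omega:=\|\Xi\|_{L^2}\le C\sigma$, and the terms in $\delta_{2,s}$ contribute only $o(\sigma)$ to $\Xi$ in $L^2$.

*(a) Normal approximation.* Sums of $\xi_{1,i}$ over two disjoint intervals have covariance $O(\ell^2)$, since all but at most $\ell^2$ pairs of terms decouple. Applying Assumption 1(iii) to the overlap of the two windows, we get, for $t-m\le s<t$,
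$$d_{1,s}d_{1,t}\,\mathbb E[\delta_{1,s}\delta_{1,t}]\ge Q_1\big(n-\ell+1-(t-s)\big)_+-C\ell^2.$$
The first term on the right has average at least $cT$, because $m\asymp n\asymp T$. Hence $\mathbb E[\Xi Z]\ge c\sigma$, and $\omega\asymp\sigma$ by the Cauchy–Schwarz inequality.

Set $X=\Xi/\omega$ and $\nu=\mu/\omega$. Then
$$\Gamma=\omega(X+\nu)\ \text{ on }A,\qquad0<\nu\le C,\qquad\mathbb EX^2=1,\qquad\mathbb E[XZ]\ge c.$$
Both $X$ and $Z$ are linear in the $\xi_{j,i}$, with nonrandom coefficients of size $O(T^{-1/2})$. So Lemma 2 applies.

*(b) The event $B$ is rare.* The Kolmogorov bound gives $\mathbb P(|\Gamma|\le u)\lesssim u/\sigma+T^{-1/4}$ for all $u>0$. Also $\mathbb P(\zeta\le u)\le Cu$, which implies $\mathbb E\min\{1,u/\zeta\}\le Cu\log(1/u)$ for small $u$. Decoupling $\zeta$ from $\Gamma$,
$$\mathbb P(B)\lesssim\mathbb E\min\left\{1,\frac{T^{-2a}}{\sigma\zeta}\right\}+T^{-1/4}\lesssim\frac{T^{-2a}}{\lambda}+T^{-1/4}.$$
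By (B.1) and $a/2<1/4$, the event $B$ is rare. Thus (B.4) holds.

*(c) The gain.* We have
$$\mathbb E|\beta^*_{1,t}-\beta_1-\delta_{1,t}|\le T^a\,\mathbb E\delta_{1,t}^2=o(T^{-1/2}),\qquad\mathbb E|\beta^*_{2,t}-\beta_2|\le CT^{-1/2}.$$
So $Y$ equals $Y_0+\tau_{1,t}T^{-1/2}Z$ up to $o(\sigma)$ in $L^1$, where $Y_0=\beta_2\tau_{2,t}-\beta_1\tau_{1,t}\asymp\lambda$. By (B.1), replacing $\operatorname{sgn}\Gamma$ with $\operatorname{sgn}(X+\nu)$ in (B.4) costs $o(\lambda)$. Therefore
$$\tfrac12\,\mathbb ES_{j,t+1}=Y_0\,\mathbb E\operatorname{sgn}(X+\nu)+\tau_{1,t}T^{-1/2}\,\mathbb E[Z\operatorname{sgn}(X+\nu)]+o(\sigma).$$
The right side is at most $C\sigma$. Its first term is at least $-o(\sigma)$, by the Kolmogorov bound and $\nu>0$. Since $\tau_{1,t}T^{-1/2}\asymp\sigma$, it remains to show that $\mathbb E[Z\operatorname{sgn}(X+\nu)]\ge c$.

Let $\psi$ be smooth, nondecreasing and equal to $\operatorname{sgn}$ outside $[-1,1]$. For fixed $h\in(0,1]$, put $f(x)=\psi((x+\nu)/h)$. Then $f'\ge0$ has integral 2 and is supported in $[-C-1,1]$. Hence $\mathbb Ef'(\mathcal N)\ge c$, uniformly in $h$. Lemma 2 gives
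$$\begin{aligned}\mathbb E[Z\operatorname{sgn}(X+\nu)]&\ge\mathbb E[Zf(X)]-2\|Z\|_{L^2}\,\mathbb P(|X+\nu|\le h)^{1/2}\\&\ge\mathbb E[XZ]\,\mathbb Ef'(\mathcal N)-C\sqrt h-o(1),\end{aligned}$$
with $C$ free of $h$. A small fixed $h$ gives the required bound. Hence $\mathbb ES_{j,t+1}\asymp\sigma=T^{-\gamma}$. ∎

### B.2 Proof of Proposition 1

If Assumption 2(iii) holds for both predictors, take the arrays in Proposition 2. They satisfy the required bounds because $1-r/6<1-r/8$ and $\gamma\le\alpha_{x,2}+\alpha_{z,2}$.

Under the narrow reading we use the freedom on the exceptional event, which Section 3.2 shows to be unavoidable. Step 1 does not use Assumption 2(iii), so $|\mathbb E\,g_{j,t+1}\mathbf 1_A|\le C_0$ for a constant $C_0$. Take an event $E$ of probability $T^{1-r/6}$, enlarging the probability space if necessary, as ZT also do to construct their arrays. Set
$$S_{j,t+1}=g_{j,t+1}\mathbf 1_A+(C_0+1)T^{r/6-1}\mathbf 1_E.$$
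These arrays equal the gains on $A\setminus E$, which has probability $1-O(T^{1-r/6})$. Their means are at least $1\ge T^{-(\alpha_{x,2}+\alpha_{z,2})}$. ∎

### B.3 Proof of (3.1)

The example falls under the case in Step 4. Assumption 2(iii) is not used in Steps 1–3, and in Step 4 it is used only to evaluate $Y$. So $\Gamma>0$ on $A$, the event $B$ is rare, and (B.4) holds with $\lambda=T^{-0.4}=o(\beta_1)$. On $A$,
$$Y=\frac k4\beta^*_{2,t}-\frac18\beta^*_{1,t}=-\left(\frac18+o(1)\right)\beta_1,$$
while $A^c$ contributes $o(\lambda)$ to (B.4). This gives (3.1). ∎
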